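# The Leave-One-Out Wild Bootstrap Is Conservative for Every Linear Smoother and Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual bootstrap is usually justified by showing that the residuals approximate the noise and that the statistic has a tractable limit. Neither argument is available when an overfitted Gaussian process (GP) screens many inputs. Cai (2026) observed in that situation that leave-one-out residuals restore calibration. We prove a general theorem behind this observation. Take independent symmetric noise, any linear smoother and any seminorm of the noise. The random-sign bootstrap of the leave-one-out residuals, inflated by a factor $1+o(1)$, has error probability at most $\alpha+o(1)$ whenever no single observation dominates the statistic. The smoother may interpolate, be misspecified or be unstable. No condition on moments, spectrum, entropy or dimension is imposed, and both $o(1)$ terms are universal powers of one influence ratio. The theorem also covers cross-fitted hyperparameters and cross-validated black-box learners. Consequences include simultaneous inference for smoothed GP derivative sensitivities over arbitrarily many inputs and hyperparameters, and validity of the HC3 wild bootstrap in every norm with any number $p<n$ of regressors. The proof uses a dimension-free isodiametric inequality for arbitrary norms on the discrete cube.

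## 1 Introduction

Derivative-process sensitivity selection (Cai, 2026) scores an input by the mean squared partial derivative of a fitted GP. It compares each score with a multiplier bootstrap of the residuals. Two obstacles stand between this recipe and an error guarantee.

**1. The fit cannot be trusted.** In-sample residuals are too small, and they vanish when the GP interpolates. Studentizing does not help. Applying one increasing affine map to a statistic and to its bootstrap copies leaves the p-value unchanged. On one dataset Cai found a fitted noise variance near $10^{-8}$ and a bootstrap that selected almost every input. Leave-one-out (LOO) residuals removed the false selections and became the recommended default, without a supporting theorem. Such residuals need not approximate the noise, and they can be strongly dependent.

**2. The statistic need not have a usable limit.** A selection rule maximizes degenerate quadratic forms over inputs. To account for tuning, it should also maximize over a continuum of lengthscales. Limit theorems for such maxima restrict the number of forms, their spectra, or both.

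Error control needs less than bootstrap consistency: the bootstrap distribution only has to be large enough. We show that this one-sided property survives both obstacles.

**Contributions.**

- **Validity without a good fit (§4.2).** With high probability, the LOO bootstrap law stochastically dominates the law obtained from the true noise. The error is polynomial in an influence ratio and uniform over sample sizes, smoothers and seminorms (Theorem 1).
- **An isodiametric inequality (§4.2).** In a norm with no dominant coordinate, centred balls nearly maximize measure among subsets of $\{-1,1\}^n$ with a given diameter (Theorem 2).
- **Simultaneous inference (§4.3).** We obtain guarantees for any number of GP inputs and hyperparameters, and for least squares in every norm.
- **Limits of the result (§4.4).** Validity can fail if the LOO residuals are shrunk by any fixed factor, if the signs are replaced by Gaussian multipliers, or if the noise is asymmetric. It can also fail for unrestricted nonlinear LOO predictions.

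## 2 Related Work

**Wild bootstrap and jackknife.** The wild bootstrap was developed by Wu (1986), Liu (1988) and Mammen (1993). Davidson and Flachaire (2008) advocate random signs. The upward bias of jackknife variances goes back to Efron and Stein (1981). With proportionally many regressors, Cattaneo, Jansson and Newey (2018) show that HC3 standard errors are conservative for a fixed number of coefficients, and Anatolyev and Sølvsten (2023) calibrate an $F$ statistic. El Karoui and Purdom (2018) and Pötscher and Preinerstorfer (2020) document bootstrap failures. Spokoiny and Zhilova (2015) prove conservativeness under misspecification in models of moderate dimension.

**High-dimensional resampling.** Chernozhukov, Chetverikov and Kato (2017) treat maxima of $D$ sums when $\log D$ is a small power of $n$. Imai and Koike (2025) and Cai and Hu (2026) treat maxima of degenerate $U$-statistics. Arlot, Blanchard and Roquain (2010) allow any dimension, for the mean of repeated symmetric vectors. Wainwright (2025) uses our noise model and a general pilot fit, but his bound contains an additional term that depends on the pilot's error.

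| Work | Residuals from | Statistic | Symmetric noise required |
|---|---|---|---|
| Cattaneo et al. | least squares | fixed number of coefficients | no |
| Anatolyev and Sølvsten | least squares | one quadratic form | no |
| Chernozhukov et al. | sample mean | maximum, restricted $\log D$ | no |
| Arlot et al. | sample mean | norms, any dimension | yes |
| Wainwright | any pilot, with an error term | optimism | yes |
| This paper | any linear smoother or cross-fitted learner | any seminorm | yes |

**Tools.** Theorem 2 is an approximate common extension of Anderson's (1955) inequality for shifted balls and Kleitman's (1966) diameter theorem for Hamming distance. Its proof combines sequential coupling (Marton, 1996) with random midpoints (Ollivier and Villani, 2012). We use soft-maximum interpolation as in Chatterjee (2005). Splitting a supremum into coarse and fine parts is related to the Gaussian sparsification of De, Nadimpalli, O'Donnell and Servedio (2024).

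## 3 Method

**Setup.** Condition on the design and write $y=f+\varepsilon\in\mathbb R^n$, with $f$ arbitrary. Products of vectors are coordinatewise, and $\mathbf 1_I$ is the indicator vector of $I$. Let $\Phi$ be a seminorm on $\mathbb R^n$, chosen without looking at $y$. We want an upper confidence bound for $\Phi(\varepsilon)$.

**The bootstrap.** Let $\hat y_i$ predict $y_i$ without using it, and put $r=y-\hat y$. Let $e$ be an independent uniform vector in $\{-1,1\}^n$. Write $\mathbb P_e$ and $\mathbb E_e$ for averaging over $e$ alone, and define
$$\hat c_\alpha=\min\{t:\mathbb P_e(\Phi(er)\le t)\ge1-\alpha\}.$$
The critical value is $(1+\eta)\hat c_\alpha$ for a small $\eta>0$.

**The GP case.** If $K_n$ is the kernel matrix plus the noise variance times the identity, then
$$r_i=[K_n^{-1}y]_i\big/[K_n^{-1}]_{ii}.\tag{1}$$
At hyperparameter $\theta$, the $j$th partial derivative of the posterior mean on the design is $A_{j\theta}y$, where $A_{j\theta}=(\partial_jK)K_n^{-1}$. For any collection of nonzero matrices $A_{j\theta}$, take
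$$\Phi(x)=\sup_{j,\theta}\ \|A_{j\theta}x\|\big/\|A_{j\theta}\|_F.\tag{2}$$

## 4 Theory: Calibration Without a Good Fit

Proofs are in Appendix A.

### 4.1 Setup and assumptions

**Assumption 1.**

(A1) The $\varepsilon_i$ are independent and symmetric about zero.

(A2) The indices are partitioned into $V\ge1$ fixed folds. The prediction $\hat y_i$ is a function of $(y_k)_{k\ne i}$. Once the responses outside the fold of $i$ are fixed, it is monotone in each remaining $y_k$. The direction of monotonicity may depend on $i$, on $k$ and on the fixed responses.

With $V=1$, (A2) covers every linear LOO prediction, with coefficients of any size and sign. This includes (1) at zero noise variance. With $V\ge2$ it covers (1) when the hyperparameters used for $r_i$ are fitted, by any method, outside the fold of $i$. It also covers $V$-fold cross-validation of an arbitrary learner.

The only quantity that enters our bounds, apart from $V$, is the *influence ratio*
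$$\tau=\frac{\max_i|\varepsilon_i|\,\Phi(\mathbf 1_i)}{\mathbb E_e\Phi(e\varepsilon)}\in[0,1],\qquad 0/0=0.$$
It is a function of $|\varepsilon|=(|\varepsilon_i|)_i$. It does not involve $f$ or the learner.

### 4.2 The main theorem

**Theorem 1 (Universal conservativeness).** *There is an absolute constant $C_0$ such that the following holds under Assumption 1, for every $n$, every seminorm $\Phi$ and every $\eta\in(0,1/2]$.*

*(i) Condition on $|\varepsilon|$ and suppose $V\tau\le\eta^{C_0}$. With probability at least $1-\eta$,*
$$\mathbb P_e\{(1+\eta)\Phi(er)\ge t\}\ \ge\ \mathbb P_e\{\Phi(e\varepsilon)\ge t\}-\eta\qquad\text{for all }t.\tag{3}$$

*(ii) For every $\alpha\in(0,1)$,*
$$\mathbb P\{\Phi(\varepsilon)>(1+\eta)\hat c_\alpha\}\le\alpha+2\eta+\mathbb P\{V\tau>\eta^{C_0}\}.\tag{4}$$
*For any number $B$ of draws, the same bound holds for the probability that the Monte Carlo p-value $\big(1+\#\{b:(1+\eta)\Phi(e^{(b)}r)\ge\Phi(\varepsilon)\}\big)/(B+1)$ is at most $\alpha$.*

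So whenever $V\tau\to0$ in probability, the error probability is at most $\alpha+o(1)$, for any fixed $\eta>0$ or for $\eta\to0$ slowly.

The conservativeness disappears when the fit is good. Let $c^\circ_\alpha$ be the quantile computed from $\varepsilon$ in place of $r$. The triangle and Markov inequalities give
$$\hat c_\alpha\le c^\circ_{\alpha-\gamma}+\gamma^{-1}\mathbb E_e\Phi(e(f-\hat y)),\qquad 0<\gamma<\alpha.$$

Our value of $C_0$ is large. A more cautious critical value has explicit constants. Let $\mathrm{es}_\alpha(r)$ be the mean of the upper $\alpha$-tail of $\Phi(er)$, that is, the maximum of $\mathbb E_e[\Phi(er)\chi(e)]$ over $0\le\chi\le1/\alpha$ with $\mathbb E_e\chi=1$.

**Proposition 1 (Explicit constants).** *Under Assumption 1, for $\alpha,\eta\in(0,1)$,*
$$\mathbb P\{(1-\eta)\Phi(\varepsilon)>\mathrm{es}_\alpha(r)\}\le\alpha+2\eta^{-2}\,\mathbb E\sqrt{V\tau}.$$

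The tail mean is convex in $r$, which makes this proposition easy. The quantile is not, and Theorem 1 needs the following inequality.

**Theorem 2 (Isodiametric inequality on the cube).** *Let $N$ be a seminorm with $\mathbb EN(e)\le W$ and $\max_iN(\mathbf 1_i)\le\tau\le W$. Suppose $\mathcal B\subset\{-1,1\}^n$ satisfies $N(x-x')\le2t$ for all $x,x'\in\mathcal B$. Then for every $\eta>0$,*
$$\mathbb P(e\in\mathcal B)\le\mathbb P\{N(e)\le t+\eta\}+C\,(W\tau/\eta^2)^{1/4},$$
*where $C$ is absolute. In particular this bounds $\mathbb P\{N(e+x)\le t\}$ for every shift $x$.*

### 4.3 Error control

For the seminorm (2), define the leverage
$$\lambda_n=\sup_{j,\theta}\max_i\|A_{j\theta}\mathbf 1_i\|^2/\|A_{j\theta}\|_F^2,$$
which depends only on the design.

**Corollary 1 (Derivative sensitivities).** *Suppose Assumption 1 holds, the errors are uniformly sub-Gaussian with variances bounded below, and $V^2\lambda_n\log n\to0$. Fix $\eta>0$. With probability at least $1-\alpha-o(1)$,*
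$$\big|\,\|A_{j\theta}y\|-\|A_{j\theta}f\|\,\big|\le(1+\eta)\hat c_\alpha\|A_{j\theta}\|_F\qquad\text{for all }j,\theta.\tag{5}$$
*Suppose also that $\|A_{j\theta}f\|\le\ell_{j\theta}$ for every irrelevant input $j$. Select $j$ when $\|A_{j\theta}y\|>\ell_{j\theta}+(1+\eta)\hat c_\alpha\|A_{j\theta}\|_F$ for some $\theta$. This rule has family-wise error rate at most $\alpha+o(1)$.*

The number of inputs and the set of hyperparameters are unrestricted. The intervals (5) cover the smoothed sensitivities at null, nearly null and active inputs alike. Being simultaneous, they also hold at a fitted $\hat\theta$.

The allowance $\ell_{j\theta}$ is needed because a smoother can leak signal into an irrelevant direction. Suppose the null function has norm at most $R$ in a reproducing kernel Hilbert space with Gram matrix $G$. Then $\ell_{j\theta}=R\,\|A_{j\theta}GA_{j\theta}^\top\|_{\rm op}^{1/2}$ works. For derivatives of a full-rank least-squares fit in a correctly specified basis, $\ell_{j\theta}=0$.

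**Corollary 2 (Least squares).** *Let $f=\mathbf X\beta$, where $\mathbf X$ has full column rank $p<n$ and leverages $h_{ii}<1$. Let $r_i$ be the least-squares residual divided by $1-h_{ii}$ (the HC3 residual). For any seminorm $\|\cdot\|_*$ on $\mathbb R^p$, put $\Phi(x)=\|(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top x\|_*$. If (A1) holds and $\tau\to0$ in probability, then for each fixed $\eta>0$,*
$$\mathbb P\{\|\hat\beta-\beta\|_*\le(1+\eta)\hat c_\alpha\}\ge1-\alpha-o(1).$$

Here $p/n$ and the leverages may tend to one.

### 4.4 What cannot be relaxed

Call the left side of (4) the *miss probability*.

**Proposition 2.** *Fix $\alpha\in(0,1)$ and $\eta\in(0,1/5]$. Each of the following occurs along a sequence of problems with $\tau\to0$ in probability.*

*(a) With i.i.d. Gaussian noise and least squares, replacing $r$ by $cr$ for any $0<c<1/(1+\eta)$ gives miss probability tending to one. In the same example, this happens for in-sample residuals even after rescaling them to have the correct variance.*

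*(b) Gaussian multipliers in place of signs give miss probability tending to one.*

*(c) Bounded, centred, asymmetric noise gives miss probability tending to one.*

*(d) LOO predictions without monotonicity give miss probability $1/2$.*

*(e) Omitting the factor $1+\eta$ gives miss probability tending to $1/2$.*

*(f) A linear LOO prediction gives $r=0\ne\Phi(\varepsilon)$ with probability of order $\sqrt\tau$. So the order $\sqrt\tau$ in Proposition 1 is optimal.*

### 4.5 Proof ideas

Condition on $|\varepsilon|$ and put $N(x)=\Phi(|\varepsilon|x)$. After truncation, the bootstrap law is that of $N(e+ue)$, where $u_i$ is a relative prediction error times the sign of $\varepsilon_i$. The $u_i$ are neither small nor independent. However, a monotone prediction is sensitive to few responses, so diffuse weighted averages of the $u_i$ are small (Lemma 1).

If $ue$ were independent of $e$, Theorem 2 would show that adding it can only make the norm stochastically larger. We extract as much independence as is needed. Write $N$ as a maximum over dual vectors $\xi$, and split each $u\xi$ into a coarse part, taking few values, and a short remainder. We replace the signs acting on the coarse part by independent Gaussians, and then remove that part by Theorem 2. A tangent inequality handles the remainder.

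An ordinary net does not give a usable split, because its squared radius times its log-cardinality can stay of order one. We use a Gaussian average of a convex projection (Lemma 2). Its range has smaller entropy, and firm nonexpansiveness gives the interaction between the two parts a favourable sign.

## 5 Discussion and Limitations

The exponent $C_0$ is not optimized and does not suggest a practical value of $\eta$. Proposition 1 is the numerically usable bound. We report no experiments.

Hyperparameters in the statistic may be fitted to all the data, through (2). Hyperparameters in the residuals must be fixed or cross-fitted: we do not prove validity of (1) at a full-sample likelihood maximizer. Our procedure differs from Cai's in this respect, and in using signs and the factor $1+\eta$. Proposition 2 shows that the last two changes are necessary at this level of generality.

Finally, the bootstrap calibrates noise. Smoothing bias needs the separate allowance in Corollary 1.

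## 6 Conclusion

Under symmetric noise, the wild bootstrap needs neither a consistent fit nor a limit theorem to be valid. With leave-one-out residuals from any linear smoother, it suffices that no observation dominates the statistic. A poor fit widens the confidence region but does not reduce its asymptotic coverage.

## Appendix A: Proofs

### A.1 Conventions and cited results

The letters $C,c$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $g$ is an independent standard Gaussian vector. Every seminorm has the form $N(x)=\max_{\xi\in\Xi}\langle\xi,x\rangle$ for a compact, convex, symmetric set $\Xi$. Its elements satisfy $|\xi_i|\le N(\mathbf 1_i)$. We use three standard results.

**(T1) Contraction and moments.** The quantity $\mathbb EN(\rho e)$ is nondecreasing in each $|\rho_i|$. Also $\mathbb EN(e)^2\le2(\mathbb EN(e))^2$ (Latała and Oleszkiewicz, 1994). In particular $\|\xi\|\le\sqrt2\,\mathbb EN(e)$ on $\Xi$.

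**(T2) Sudakov minoration** (Ledoux and Talagrand, 1991, Theorem 3.18 and Proposition 4.13). A set $T$ has a $\delta$-net of log-cardinality at most $C(\mathbb E\sup_{v\in T}\langle v,g\rangle)^2/\delta^2$. If $\mathbb EN(e)=1$ and $\max_iN(\mathbf 1_i)\le c\delta^2$, then $\Xi$ has a $\delta$-net of log-cardinality at most $C/\delta^2$.

**(T3) Kanter's inequality** (Kanter, 1976). For independent symmetric random vectors $X_l$, any $x$ and any $t>0$,
$$\mathbb P\Big\{N\Big(x+\sum_lX_l\Big)\le t\Big\}\le C\Big(1+\sum_l\mathbb P\{N(X_l)>t\}\Big)^{-1/2}.$$

For a function on the cube, let $\nabla_iG=\frac12(G|_{e_i=1}-G|_{e_i=-1})$. Then
$$\mathbb E[e_iG]=\mathbb E\nabla_iG,\qquad\mathbb E[e_iGH]=\mathbb E[G\nabla_iH+H\nabla_iG].\tag{6}$$

Write $X\succeq_\eta Y$ if $\mathbb P(X\le t)\le\mathbb P(Y\le t+\eta)+\eta$ for all $t$. These relations compose, and the errors add.

### A.2 Proof of Theorem 2

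Assume $\mathcal B\neq\emptyset$ and $\tau>0$. Put $p=\mathbb P(e\in\mathcal B)$ and $L=\log(1/p)$.

*Step 1 (a random midpoint).* Generate $X$ uniform on $\mathcal B$ and $X'$ uniform on $-\mathcal B$, one coordinate at a time. Let $b_i=\mathbb E[X_i\mid X_{<i}]$, define $b_i'$ likewise, and put $m_i=(b_i+b_i')/2$. Couple the two coordinates so that $J_i=\mathbf 1\{X_i\ne X_i'\}$ has conditional mean $s_i=|b_i-b_i'|/2$.

Let $Y_i=X_i$ if $J_i=0$, and let $Y_i$ be a fresh fair sign otherwise. Then $Y_i$ has conditional mean $m_i$, and
$$N(Y-JY)=N((X+X')/2)\le t.$$

Let $P$ be the law of $(X,X',Y)$. Define $Q$ by making each $Y_i$ fair given the past, while keeping the conditional law of $(X_i,X_i')$ given the past and $Y_i$. Where that law is undefined, set $X_i=X_i'=Y_i$. Under $Q$, the vector $Y$ is uniform and can be drawn first.

Let $\mathrm{kl}(b)$ be the relative entropy of a sign with mean $b$ against a fair sign. It is convex and at least $b^2/2$. The chain rule gives $\sum_i\mathbb E\,\mathrm{kl}(b_i)=\sum_i\mathbb E\,\mathrm{kl}(b_i')=L$. Hence
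$$\mathrm{KL}(P\|Q)=\sum_i\mathbb E\,\mathrm{kl}(m_i)\le L.$$

Put $q_i=\mathbb E[J_i\mid\text{past},Y_i]=s_i/(1+m_iY_i)$. Under $P$, the variables $q_iY_i$ are martingale differences. Since $s_i\le1-|m_i|$, we have, with $0/0=0$,
$$\mathbb E[q_i^2\mid\text{past}]=\frac{s_i^2}{1-m_i^2}\le s_i^2+m_i^2=\frac{b_i^2+b_i'^2}2.$$
So $\mathbb E\|q\|^2\le2L$.

Let $\xi=\xi(Y)\in\Xi$ attain $N(Y)$. Then
$$N(Y)-t\le\langle\xi,JY\rangle\le N(qY)+\Psi,\qquad\Psi=\sum_i\xi_iY_i(J_i-q_i).$$

*Step 2 (the first term).* Truncate $q_iY_i$ at level $\rho=\sqrt{\tau/W}$ and recentre conditionally. This gives martingale differences bounded by $2\rho$, plus a remainder with expected $\ell_1$ norm at most $4L/\rho$.

A centred variable in $[-2\rho,2\rho]$ is dominated in convex order by $2\rho e_i$. Replacing the coordinates from last to first gives
$$\mathbb EN(qY)\le2\rho W+4\tau L/\rho\le C(1+L)\sqrt{W\tau}.$$

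*Step 3 (the second term).* Put $\lambda=(W\tau)^{-1/2}$ and $\Gamma=\sum_i\xi_i^2q_i$. Then $\lambda|\xi_i|\le1$ and $\mathbb E_P\Gamma\le2\tau W\sqrt L$.

A Bernoulli variable $J$ with mean $q$ satisfies $\mathbb E\exp(x(J-q))\le\exp(qx^2)$ for $|x|\le1$. Conditioning on $Y$ under $Q$ therefore gives $\mathbb E_Q\exp(\lambda\Psi-\lambda^2\Gamma)\le1$. The variational formula for entropy yields $\mathbb E_P(\lambda\Psi-\lambda^2\Gamma)_+\le L+\log2$.

Combining the two terms,
$$\zeta:=P\{N(Y)>t+\eta\}\le C(1+L)\sqrt{W\tau}/\eta.$$

*Step 4 (from entropy to measure).* Let $p'=\mathbb P\{N(e)\le t+\eta\}$. We claim that $1-p'/p\le(3+L)\sqrt\zeta$. This is trivial if $\zeta=1$.

Otherwise, use data processing and the bound $2\sqrt\zeta$ on the binary entropy of $\zeta$. They give $L\ge(1-\zeta)\log(1/p')-2\sqrt\zeta$. Since $\log(p/p')\ge1-p'/p$, we get $(1-\zeta)(1-p'/p)\le\zeta L+2\sqrt\zeta$, and the claim follows.

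Multiply the claim by $p=\exp(-L)$. The factor $\exp(-L)(3+L)\sqrt{1+L}$ is bounded, which finishes the proof. ∎

### A.3 Leave-one-out errors average out

Condition on $a=|\varepsilon|$ and write $\varepsilon=Sa$, with $S$ uniform on the cube. Put $d=f-\hat y$, so that $r=Sa+d$. For $M\ge1$ define
$$\psi_i=(d_i/a_i)\,\mathbf 1\{|d_i|\le Ma_i\},\qquad u_i=S_i\psi_i,$$
with $\psi_i=0$ if $a_i=0$.

**Lemma 1.** *For every fixed $w\in\mathbb R^n$ and every fixed finite set $\mathcal H\subset[-1,1]^n$,*
$$\mathbb E\max_{h\in\mathcal H}|\langle wh,u\rangle|\le CM\sqrt{\log(2|\mathcal H|)}\;\|w\|_1^{5/6}\,(V\|w\|_\infty)^{1/6}.$$

*Proof.* It suffices to treat one fold, conditionally on the signs outside it. Summing over folds with Hölder's inequality then gives the factor $V^{1/6}$. By rescaling and absorbing signs into $h$, take $w$ to be a probability vector on the fold.

Suppose $|G|\le M$ and $G$ is monotone, in a fixed direction, in each sign. Then $\mathbb E|\nabla_kG|=|\mathbb E[S_kG]|$, so Bessel's inequality gives $\sum_k(\mathbb E|\nabla_kG|)^2\le M^2$. The function $x\mathbf 1\{|x|\le M\}$ is a difference of two nondecreasing functions bounded by $M$. By (A2), therefore,
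$$\sum_k(\mathbb E|\nabla_k\psi_i|)^2\le4M^2,\qquad\nabla_i\psi_i=0.\tag{7}$$

Draw $i_1,\dots,i_m$ independently from $w$. By Jensen's inequality, it suffices to bound
$$\mathbb E\max_h\Big|\frac1m\sum_lh_{i_l}S_{i_l}\psi_{i_l}(S)\Big|.$$
Let $S'$ be $S$ with the sampled coordinates independently resampled. Changing them one at a time and using (7) gives
$$\mathbb E|\psi_{i_l}(S)-\psi_{i_l}(S')|\le2Mm\|w\|.$$

Now replace $\psi_{i_l}(S)$ by $\psi_{i_l}(S')$. Given the indices and $S'$, the sampled coordinates of $S$ are independent fair signs. Their multiplicities $n_i$ satisfy $\mathbb E\sum_in_i^2\le m+m^2\|w\|^2$. The sub-Gaussian maximal inequality gives the overall bound
$$2Mm\|w\|+M\sqrt{2\log(2|\mathcal H|)}\,(m^{-1}+\|w\|^2)^{1/2}.$$
Take $m=\lceil\|w\|^{-2/3}\rceil$ and use $\|w\|^2\le\|w\|_\infty$. ∎

### A.4 Smoothing and integration by parts

**Lemma 2.** *Let $\mathcal M\subset\mathbb R^n$ be compact, convex and symmetric, with $\mathbb E\max_{z\in\mathcal M}\langle z,g\rangle\le W$. For each $s>0$ there is an odd map $\mu:\mathbb R^n\to\mathcal M$ such that:*

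*(a) $\|\mu(x)-\mu(x')\|^2\le\langle\mu(x)-\mu(x'),x-x'\rangle$ for all $x,x'$;*

*(b) $\|\mu(x)-x\|\le\mathrm{dist}(x,\mathcal M)+\sqrt{W/s}$;*

*(c) the image of any ball of radius $1/s$ has a $\delta$-net of log-cardinality at most $CW/(s\delta^2)$, for every $\delta>0$.*

*Proof.* Let $\Pi$ be the Euclidean projection onto $\mathcal M$, and put $\mu(x)=\mathbb E\,\Pi(x+g/s)$. The projection is odd and satisfies (a). Both properties pass to $\mu$, the second by Jensen's inequality.

Put $Z=\Pi(x+g/s)-\Pi(x)$. Property (a) for $\Pi$ gives $\mathbb E\|Z\|^2\le\mathbb E\langle Z,g\rangle/s\le W/s$. This proves (b).

For $\|h\|\le1/s$, a Gaussian change of measure gives
$$\mu(x+h)-\Pi(x)=\mathbb E\big[Z\exp(s\langle h,g\rangle-s^2\|h\|^2/2)\big].$$
The exponential has second moment at most $3$. Let $g'$ be an independent copy of $g$. By Cauchy–Schwarz,
$$\mathbb E\sup_h\langle\mu(x+h)-\Pi(x),g'\rangle\le\sqrt{3\,\mathbb E\langle Z,g'\rangle^2}\le\sqrt{3W/s}.$$
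Now (T2) gives (c). ∎

For the next lemma, let $T_1,\dots,T_m\subset[-\tau,\tau]^n$ be nonempty compact sets. Suppose $\mathbb E\max_{v\in\cup_kT_k}|\langle v,e\rangle|\le W$, with $W\ge1$. For real offsets $o_k$ and $\beta\ge1$, put
$$\phi_k=o_k+\max_{v\in T_k}\langle v,e\rangle,\qquad F=\frac1\beta\log\sum_k\exp(\beta\phi_k),\qquad p_k=\exp(\beta(\phi_k-F)).$$
Let $v_k=v_k(e)$ be a maximizer in $T_k$, and put $\kappa_{ki}=\nabla_iv_{ki}$. Bars, $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ refer to the weights $p_k$, with covariances of vectors summed over coordinates. By convexity,
$$0\le\kappa_{ki}\le\tau,\qquad|\nabla_i\phi_k-v_{ki}|\le2\kappa_{ki}.\tag{8}$$

**Lemma 3.** *Suppose $\tau\beta^2W\le c$. Then:*

*(a) $\mathbb E\sum_{k,i}p_k\kappa_{ki}+\beta\,\mathbb E\,\mathrm{Var}_p(v)\le CW$.*

*(b) If $|\chi^{(j)}|\le\beta^j$ for $j=0,1,2$, then*
$$\nabla[\chi(F)p_k]=p_k\{\chi'(F)\bar v+\beta\chi(F)(v_k-\bar v)\}+R_k,\qquad\mathbb E\sum_k\|R_k\|_1\le C\beta^2W^2.$$

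*Proof.* Flipping one sign moves each $\phi_k$ by at most $2\tau$. Along the resulting segment, each $p_k$ changes by a bounded factor.

Regard $\chi(F)p_k$ as a function of $\phi\in\mathbb R^m$. Its derivative in a direction $x$ is $p_k\{\chi'\bar x+\beta\chi(x_k-\bar x)\}$. Its second derivative is at most $C\beta^2p_k(x_k^2+\overline{x^2})$ in absolute value. Taylor's formula, (8) and $\|v_k\|^2\le2W^2$ give the expansion in (b), with
$$\sum_k\|R_k\|_1\le C\beta^2(\mathcal K+W^2),\qquad\mathcal K=\sum_{k,i}p_k\kappa_{ki}.$$

Take $\chi=1$ and use (6):
$$W\ge\mathbb E\langle\bar v,e\rangle\ge\mathbb E\mathcal K+\beta\,\mathbb E\,\mathrm{Var}_p(v)-C\tau\beta^2(\mathbb E\mathcal K+W^2).$$
For small $c$ this gives (a). The bound in (b) follows. ∎

### A.5 Comparison for bounded relative errors

**Proposition 3.** *Let $\eta\in(0,1/2]$, and let $u$ be as in §A.3 with $M=1/\eta$. Let $N$ be a fixed seminorm with $\mathbb EN(e)=1$ and $\max_iN(\mathbf 1_i)\le\tau$. Suppose $V\tau\le\eta^{C_1}$ for a sufficiently large absolute constant $C_1$. Then, with probability at least $1-\eta$ over $u$, the conditional laws satisfy*
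$$N((1+u)e)\succeq_{C\eta}N(e).$$

*Proof.* Set
$$\epsilon=\eta^4,\qquad W=C\eta^{-6},\qquad s=\eta^{-17},\qquad\delta=s^{-2},\qquad\omega=(V\tau)^{1/36}.$$
Call a quantity *negligible* if it is at most $C\eta^{-C}(V\tau)^c$. Finitely many such quantities occur. Taking $C_1$ large makes each smaller than any prescribed fixed power of $\eta$. In particular $\omega\le\delta^2$, and the smallness hypotheses of (T2) and Lemma 3 hold wherever we use them.

*Step 1 (most dual vectors are good).* We claim that for each fixed $x\in\Xi$,
$$\mathbb EN(ux)\le CM\omega^2.\tag{9}$$
Put $\gamma=\omega^2$ and write $N(ux)=\max_{\xi}\sum_iu_ix_i\xi_i$. Restrict $\xi$ to a $\gamma$-net of $\Xi$ of log-cardinality at most $C/\gamma^2$. Then discard the coordinates with $\gamma|\xi_i|>|x_i|$. Each operation costs at most $2M\gamma$.

What remains has the form $\gamma^{-1}\max_h\langle x^2h,u\rangle$, with $h\in[-1,1]^n$. Lemma 1 bounds its mean by $CM\gamma^{-2}(V\tau)^{1/6}=CM\gamma$. This proves (9).

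Fix a $(\delta/M)$-net $(x_k)$ of $\Xi$ that contains $0$, indexed by $k=\pm1,\dots,\pm n_1$ with $x_{-k}=-x_k$. By (T2) we can take $\log(2n_1)\le CM^2/\delta^2$. Let
$$\Xi_k=\{\xi\in\Xi:\|\xi-x_k\|\le\delta/M\}.$$
These cells do not depend on $u$. Call $k$ *good* if $N(ux_k)\le\omega$. By (9), each $k$ is bad with probability at most $CM\omega$.

In Steps 2–4, $u$ is fixed and arbitrary in $[-M,M]^n$.

*Step 2 (the coarse part).* Let $\mathcal Y=\{ux_k:k\text{ good}\}$. By (T2), it contains a symmetric $\epsilon$-net of log-cardinality at most $CM^2/\epsilon^2$. Let $\mathcal M$ be the convex hull of this net. Every $z\in\mathcal M$ satisfies
$$N(z)\le\omega,\qquad\|z\|_\infty\le M\tau,\qquad\|z\|\le\sqrt2M.\tag{10}$$
By the maximal inequality, the expected maxima of $\langle z,g\rangle$ and $\langle z,e\rangle$ over $\mathcal M$ are at most $CM^2/\epsilon\le W$.

Take $\mu$ from Lemma 2. The set $\mathcal Y$ is covered by $\exp(CM^2s^2)$ balls of radius $1/s$. So $\mu(\mathcal Y)$ contains a symmetric $\delta$-net of log-cardinality at most
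$$CM^2s^2+CW/(s\delta^2)\le CWs^3.$$
For each good $k$, choose a point $z_k$ of this net within $\delta$ of $\mu(ux_k)$, with $z_{-k}=-z_k$. For $\xi\in\Xi_k$, Lemma 2 gives
$$\|z_k-\mu(u\xi)\|\le2\delta,\qquad\|u\xi-z_k\|\le C\epsilon.\tag{11}$$

Call $(v,z)$ a *pair* if $z=z_k$ and $v=(1+u)\xi-z_k$ for some good $k$ and some $\xi\in\Xi_k$. The set of pairs is compact and symmetric. We claim that any two pairs satisfy
$$|\langle z',v\rangle|\le C\eta^3,\qquad\langle\Delta z,\Delta v\rangle\ge-4\delta\|\Delta v+\Delta z\|-C\delta^2,\tag{12}$$
where $\Delta$ denotes the difference between the two pairs. The first bound follows from $v=\xi+(u\xi-z)$, (10) and (11).

For the second, put $b=u\Delta\xi$ and $b_0=\mu(u\xi)-\mu(u\xi')$. Lemma 2(a) says that $\langle b_0,b-b_0\rangle\ge0$, or equivalently $\|b-2b_0\|\le\|b\|$. Since $\|\Delta z-b_0\|\le4\delta$,
$$\langle\Delta z,\Delta v\rangle=\langle\Delta z,\Delta\xi\rangle+\langle\Delta z,b-\Delta z\rangle\ge-4\omega-4\delta\|b\|-16\delta^2.$$
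Both cells are good, so $\langle\Delta\xi,b\rangle\ge-4\omega-2\delta\|\Delta\xi\|$. Hence
$$\|\Delta v+\Delta z\|^2=\|\Delta\xi+b\|^2\ge\|b\|^2-4\delta^2-8\omega.$$
Together with $\omega\le\delta^2$, these two displays give (12).

*Step 3 (decoupling).* Define
$$H(e,g)=\max_{\text{pairs}}\{\langle v,e\rangle+\langle z,g\rangle\}.$$
We show that $N((1+u)e)\succeq_{C\eta}H(e,g)$.

For each distinct value $z$ among the $z_k$, let $T_z$ be the set of $v$ paired with it. Put $\beta=CWs^3/\eta$, so that $\beta\delta^2\le C\eta^{10}$. For $\vartheta\in[0,\pi/2]$ let
$$F_\vartheta=\frac1\beta\log\sum_z\exp\Big(\beta\max_{v\in T_z}\langle v,e\rangle+\beta\langle z,\,e\cos\vartheta+g\sin\vartheta\rangle\Big).$$
Then $F_0\le N((1+u)e)+\eta$ and $F_{\pi/2}\ge H(e,g)$.

Given $t$, choose a smooth nondecreasing $\varphi$ that equals $0$ below $t$ and $1$ above $t+\eta$, with $|\varphi^{(j)}|\le C\eta^{-j}$ for $j\le3$. With $\varphi'$ and $\varphi''$ evaluated at $F_\vartheta$,
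$$\frac d{d\vartheta}\mathbb E\varphi(F_\vartheta)=\cos\vartheta\,\mathbb E[\varphi'\langle\bar z,g\rangle]-\sin\vartheta\,\mathbb E[\varphi'\langle\bar z,e\rangle].$$
Gaussian integration by parts gives
$$\mathbb E[\varphi'\langle\bar z,g\rangle]=\sin\vartheta\,\mathbb E[\varphi''\|\bar z\|^2+\beta\varphi'\mathrm{Var}_p(z)].$$

For the other term, condition on $g$ and apply Lemma 3 to the sets $T_z+z\cos\vartheta$, with $\chi=c\eta\varphi'$. Their coordinates are at most $3M\tau$, and their expected maximum is at most $CW$. Since $\|z\|_\infty\le M\tau$, we have, up to a negligible error,
$$\mathbb E[\varphi'\langle\bar z,e\rangle]=\mathbb E[\varphi''\langle\bar z,\bar v+\bar z\cos\vartheta\rangle+\beta\varphi'\mathrm{Cov}_p(z,v+z\cos\vartheta)].$$
The terms quadratic in $z$ cancel. Up to a negligible error,
$$\frac d{d\vartheta}\mathbb E\varphi(F_\vartheta)=-\sin\vartheta\,\mathbb E[\varphi''\langle\bar z,\bar v\rangle+\beta\varphi'\mathrm{Cov}_p(z,v)].\tag{13}$$

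Average (12) over two independent draws from $p$. This gives
$$|\langle\bar z,\bar v\rangle|\le C\eta^3,\qquad\mathrm{Cov}_p(z,v)\ge-C\delta\sqrt{\mathrm{Var}_p(v+z)}-C\delta^2.$$
Lemma 3(a) gives $\beta\,\mathbb E\,\mathrm{Var}_p(v+z\cos\vartheta)\le CW$. Gaussian integration by parts gives $\beta\sin\vartheta\,\mathbb E\,\mathrm{Var}_p(z)=\mathbb E\langle\bar z,g\rangle\le W$. Hence $\beta\sin\vartheta\,\mathbb E\,\mathrm{Var}_p(v+z)\le CW$.

Since $\varphi'\ge0$, the right side of (13) is at most
$$C\eta+C\eta^{-1}\big(\sqrt{\beta\delta^2W}+\beta\delta^2\big)\le C\eta.$$
Integrating over $\vartheta$ gives $\mathbb P\{H>t+\eta\}\le\mathbb P\{N((1+u)e)>t-\eta\}+C\eta$, as required.

*Step 4 (removing the Gaussian part).* Let $N'(x)=\max_{\text{pairs}}\langle v,x\rangle$. This is a seminorm with $\mathbb EN'(e)\le CW$ and $N'(\mathbf 1_i)\le3M\tau$.

Fix $g$, and suppose $H(x,g)\le t$ and $H(x',g)\le t$. Use a pair $(v,z)$ for $x$ and the pair $(-v,-z)$ for $x'$. Adding the two inequalities gives $N'(x-x')\le2t$. Theorem 2 therefore yields $H(e,g)\succeq_\eta N'(e)$.

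*Step 5 (removing the remainder).* Let $U=\min\{(N(e)-N'(e))_+,1\}$. We show that $\mathbb E_eU^2\le C\eta^3$ with probability at least $1-\eta$ over $u$.

Apply the construction of Lemma 3 to all the cells $\Xi_k$, with zero offsets and $\beta_1=\eta^{-3}\log(2n_1)$. Write $\phi_k$, $\xi_k$ and $p_k$ for the maxima, maximizers and weights. None of them depends on $u$. The entropy of $p$ is at most $\log(2n_1)$, so
$$\sum_kp_k(N(e)-\phi_k)\le\eta^3.$$
For good $k$ we have $N'(e)\ge\phi_k+\langle u\xi_k-z_k,e\rangle$. Since $U^2\le U\,(N(e)-N'(e))$,
$$U^2\le\sum_{k\text{ bad}}p_k+\eta^3-\sum_{k\text{ good}}Up_k\langle u\xi_k-z_k,e\rangle.$$
By Step 1, the first sum has negligible mean over $(u,e)$. By (6), the $\mathbb E_e$-mean of the last sum equals
$$\sum_{k\text{ good}}\mathbb E_e\big[p_k\langle u\xi_k-z_k,\nabla U\rangle-U\langle z_k,\nabla p_k\rangle+U\langle u,w_k\rangle\big],\qquad w_{ki}=\nabla_i(p_k\xi_{ki}).$$
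We bound the three terms in turn.

For the first, $|\nabla_iU|\le|\nabla_iN|+|\nabla_iN'|$. Let $v$ be a maximizer for $N'$ and put $\kappa_i=\nabla_iv_i$. Then $\|v\|\le C$ by (11), and $\|\nabla N'\|\le\|v\|+2\|\kappa\|$ by (8). Moreover $\mathbb E_e\|\kappa\|^2\le3M\tau\,\mathbb E_eN'(e)$, which is negligible. The same argument applies to $N$. So $\mathbb E_e\|\nabla U\|\le C$, and by (11) the first term is at most $C\epsilon$ in absolute value.

For the second, Lemma 3(b) gives $\nabla p_k=\beta_1p_k(\xi_k-\bar\xi)+R_k$. By (10), the term is at most $2\beta_1\omega+CM\tau\beta_1^2$ in absolute value. This is negligible.

For the third, $|w_{ki}|\le|\xi_{ki}|\,|\nabla_ip_k|+Cp_k\kappa_{ki}$ and $|\nabla_ip_k|\le Cp_k$. Lemma 3 then gives
$$\sum_k\|w_k\|_\infty\le C\tau,\qquad\mathbb E_e\sum_k\|w_k\|_1\le C\beta_1.$$
The $w_k$ do not depend on $u$. By Lemma 1 and Hölder's inequality,
$$\mathbb E_u\mathbb E_e\sum_k|\langle u,w_k\rangle|\le CM\beta_1^{5/6}(V\tau)^{1/6},$$
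which is negligible.

Markov's inequality in $u$ now gives $\mathbb E_eU^2\le C\eta^3$ with probability at least $1-\eta$. On that event $\mathbb P_e(U>\eta)\le C\eta$, so $N'(e)\succeq_{C\eta}N(e)$. Chaining Steps 3, 4 and 5 completes the proof. ∎

### A.6 Proof of Theorem 1

Condition on $a=|\varepsilon|$ and put $N(x)=\Phi(ax)$. If $\mathbb EN(e)=0$, then (3) is trivial. Otherwise rescale so that $\mathbb EN(e)=1$ and $\max_iN(\mathbf 1_i)=\tau$.

*Step 1 (a small-ball bound).* Suppose a vector $x$ satisfies $|x_i|\ge\Lambda a_i$ on a set $I$ with $\mathbb EN(e\mathbf 1_I)\ge\gamma$. We claim that for $t>0$,
$$\mathbb P_e\{\Phi(ex)\le t\}\le C\sqrt{(t/\Lambda+\tau)/\gamma}.\tag{14}$$
Greedily split $I$ into groups $G_1,\dots,G_L$ with $\mathbb EN(e\mathbf 1_{G_l})\in[2t/\Lambda,\,2t/\Lambda+\tau]$, and a leftover group whose mean is below $2t/\Lambda$. The triangle inequality gives $(L+1)(2t/\Lambda+\tau)\ge\gamma$.

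By (T1), $\mathbb E_e\Phi(ex\mathbf 1_{G_l})\ge2t$. The Paley–Zygmund inequality then gives $\mathbb P_e\{\Phi(ex\mathbf 1_{G_l})>t\}\ge1/8$. Now (T3) proves (14).

*Step 2 (large prediction errors).* Let $\eta_1=c_1\eta^3$ for a small absolute constant $c_1$. Define $u$ as in §A.3 with $M=\eta_1^{-5}$, and put $I=\{i:|d_i|>Ma_i\}$. For $C_0$ large, Proposition 3 applies with parameter $\eta_1^5$. So with probability at least $1-\eta$,
$$N((1+u)e)\succeq_{C\eta_1}N(e).$$
On this event we claim that
$$\Phi(er)\succeq_{\eta_2}N(e),\qquad\eta_2=C\eta_1.\tag{15}$$

Suppose first that $\mathbb E_eN(e\mathbf 1_I)\ge\eta_1^2$. On $I$ we have $|r_i|\ge Ma_i/2$. So (14) gives $\mathbb P_e\{\Phi(er)\le1/\eta_1\}\le C\eta_1$. Also $\mathbb P\{N(e)>1/\eta_1\}\le\eta_1$. These two bounds imply (15).

Suppose instead that $\mathbb E_eN(e\mathbf 1_I)<\eta_1^2$. Off $I$ we have $|r_i|=a_i|1+u_i|$. The seminorm $x\mapsto\Phi(xr\mathbf 1_{I^c})$ thus has mean at most $1+M$ and coordinate values at most $(1+M)\tau$. Conditioning on the signs in $I$ and applying Theorem 2 gives
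$$\Phi(er)\succeq_{\eta_1}\Phi(er\mathbf 1_{I^c})\overset d=N((1+u)e\mathbf 1_{I^c})\ge N((1+u)e)-N(e\mathbf 1_I).$$
The last inequality uses $u=0$ on $I$. Since $\mathbb P_e\{N(e\mathbf 1_I)>\eta_1\}\le\eta_1$, (15) follows again.

*Step 3 (multiplicative form).* Put $t_0=3\eta_2/\eta$. For $t\ge t_0$ we have $t/(1+\eta)+\eta_2<t$. So (15) gives
$$\mathbb P_e\{(1+\eta)\Phi(er)<t\}\le\mathbb P\{N(e)<t\}+\eta_2.$$
For $t<t_0$, use (15) and then (14) with $x=a$. The left side is at most $C\sqrt{t_0+\eta_2+\tau}+\eta_2$. This is at most $\eta$ when $c_1$ is small and $C_0$ is large. Since $N(e)$ has the law of $\Phi(e\varepsilon)$, (3) follows.

*Step 4 (error probability).* Given $a$, the variable $p^\circ=\mathbb P_e\{\Phi(e\varepsilon)\ge\Phi(\varepsilon)\}$ is super-uniform, because $S$ and $e$ have the same law. On the event (3),
$$\hat p:=\mathbb P_e\{(1+\eta)\Phi(er)\ge\Phi(\varepsilon)\}\ge p^\circ-\eta.$$
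If $\Phi(\varepsilon)>(1+\eta)\hat c_\alpha$, then $\hat p\le\alpha$, so $p^\circ\le\alpha+\eta$. This proves (4).

The Monte Carlo count is $\mathrm{Bin}(B,\hat p)$ given the data. For $U_0$ uniform on $[0,1]$, the variable $\mathrm{Bin}(B,U_0)$ is uniform on $\{0,\dots,B\}$. Therefore
$$\mathbb P\{\mathrm{Bin}(B,(U_0-\eta)_+)\le k\}\le\eta+(k+1)/(B+1),$$
which gives the same bound. ∎

### A.7 Proof of Proposition 1

Condition on $a$ and assume $\mathrm{es}_\alpha(a)>0$, since otherwise $\Phi(\varepsilon)=0$. The map $\rho\mapsto\mathrm{es}_\alpha(a\rho)/\mathrm{es}_\alpha(a)$ is a seminorm invariant under sign changes. It is therefore nondecreasing in each $|\rho_i|$. A subgradient $w$ at $(1,\dots,1)$ is then a probability vector, and $w_i\le a_i\Phi(\mathbf 1_i)/\mathrm{es}_\alpha(a)\le\tau$.

Let $\psi_i$ now be $d_i/a_i$ clipped to $[-1,1]$, and zero if $a_i=0$. Then $|r_i|\ge a_i(1+S_i\psi_i)$, so
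$$\mathrm{es}_\alpha(r)\ge\mathrm{es}_\alpha(a)(1+Z),\qquad Z=\sum_iw_iS_i\psi_i.$$

For $i\ne k$ in one fold,
$$\mathbb E[S_iS_k\psi_i\psi_k]=\mathbb E[\nabla_k\psi_i\,\nabla_i\psi_k]\le\mathbb E|\nabla_k\psi_i|.$$
Clipping is monotone, so the argument for (7) gives $\sum_k(\mathbb E|\nabla_k\psi_i|)^2\le1$ within the fold. The contribution of a fold $G$ to $Z$ thus has second moment at most $2\|w_G\|_1\|w_G\|$. The Minkowski and Cauchy–Schwarz inequalities give $\mathbb EZ^2\le2\sqrt V\|w\|\le2\sqrt{V\tau}$.

Finally, $\mathbb P\{\Phi(\varepsilon)>\mathrm{es}_\alpha(a)\mid a\}\le\alpha$, because the tail mean is at least the quantile. Apply Chebyshev's inequality to $Z$ and average over $a$. ∎

### A.8 Proofs of the corollaries

For Corollary 1, we have $\Phi(\mathbf 1_i)\le\sqrt{\lambda_n}$ and $\max_i|\varepsilon_i|=O_P(\sqrt{\log n})$. Fix one matrix $A$ in the collection and put $w_i=\|A\mathbf 1_i\|^2/\|A\|_F^2$. By (T1),
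$$(\mathbb E_e\Phi(e\varepsilon))^2\ge\tfrac12\sum_iw_i\varepsilon_i^2.$$
This sum has mean bounded below and variance $O(\lambda_n)$. Hence $V\tau\to0$ in probability. Apply Theorem 1 with a slowly vanishing $\eta_n\le\eta$. The triangle inequality gives (5), and on that event no irrelevant input is selected.

For Corollary 2, the HC3 residuals are the LOO residuals of least squares, and $\Phi(\varepsilon)=\|\hat\beta-\beta\|_*$. Apply Theorem 1 in the same way, with $V=1$. ∎

### A.9 Proof of Proposition 2

Take $f=0$ throughout. The limits in (a)–(c) follow from the law of large numbers.

(a) Fit one mean to each of $n/2$ pairs, and let $\Phi(x)=\sum_l|x_{2l-1}+x_{2l}|$. The LOO residuals in pair $l$ are $\pm(\varepsilon_{2l-1}-\varepsilon_{2l})$. Since $\mathbb E|e_1-e_2|=1$, we get $\Phi(er)/\Phi(\varepsilon)\to1$. The in-sample residuals are $r/2$, and their variance-corrected version is $r/\sqrt2$.

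(b) Take fair-sign noise, $\hat y=0$ and $\Phi=\|\cdot\|_1$. Then $\Phi(gr)/\Phi(\varepsilon)\to\sqrt{2/\pi}<5/6$.

(c) Let $\varepsilon_i+0.1$ be Bernoulli with mean $0.1$. Take $\hat y=0$ and $\Phi(x)=\max_{|I|\le n/10}|\sum_{i\in I}x_i|$. Then $\Phi(\varepsilon)/n\to0.09$, while $\Phi(er)/n\to0.05$.

In (d)–(f), take fair-sign noise and $\Phi=\|\cdot\|_1$. Then $\Phi(\varepsilon)=n$ and $\tau=1/n$.

(d) Use the parity strategy from hat-guessing games, $\hat y_i=\prod_{k\ne i}y_k$. Then $r=0$ or $r=2\varepsilon$, each with probability $1/2$.

(e) Take $\hat y_i=1/2$. Then $\hat c_\alpha=n-\frac12\sum_i\varepsilon_i$, which is below $n$ with probability tending to $1/2$.

(f) Take $n$ even and $\hat y_i=-\sum_{k\ne i}y_k$. Every residual equals $\sum_k\varepsilon_k$, which vanishes with probability asymptotic to $\sqrt{2/(\pi n)}$. ∎
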